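# Thresholded Regression and the Critical Dimension of Its Shrinkage Effect

Claude

*Autonomous unpublished manuscript*

**Summary.** A ridge refit of thresholded regression is known to lower both the estimation risk and the prediction risk when all signals are strong and the ridge parameter is tuned to the true coefficients. We ask whether this is a Stein effect in the strict sense, that is, whether the gain can be had without raising the risk at other sparse coefficient vectors. For a design of full column rank, least squares on $s$ covariates can be uniformly improved under estimation loss, on the same support, if and only if $s-k/2>2$, where $k$ is the rank of the cross-product matrix of the included and excluded covariates. The effect thus typically starts in dimension five rather than three. In high dimensions it disappears: if the excluded covariates span the included ones, no refit gives a uniform improvement for any $s$ up to one-fifth of the robust spark. For thresholded regression itself, at noise level $\sigma$, each loss separately admits a uniform improvement with gain of order $\sigma^4$. For generic designs, an estimator that is nowhere worse under both losses gains on average at most $\sigma^6$, up to logarithmic factors.

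## 1. Introduction

Sparse regression is often carried out in two stages, with a set of covariates selected first and their coefficients then refitted. Zheng, Fan and Lv (2014) studied thresholded regression, the global minimizer of least squares with the hard-thresholding or $L_0$-penalty, followed by a ridge refit. Under a robust spark condition and a lower bound on the signal strength, the first stage equals the oracle least-squares estimator with high probability. They showed that the refit then improves estimation and prediction simultaneously, and they related this to Stein's phenomenon.

Their optimal ridge parameter depends on the true coefficient vector, and the risks are compared at that vector. The phenomenon of James and Stein (1961) is stronger, since one estimator improves at every parameter value. The distinction matters because a sparse model may omit coefficients that are too small to detect. Can any data-driven refit retain the gain and be harmless in their presence?

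Classical results suggest that three selected covariates should suffice. For designs of full rank, a submodel least-squares estimator is inadmissible exactly when it has at least three coefficients (Cohen, 1966), whichever positive definite quadratic loss is used (Shinozaki, 1975). If the submodel is known to be correct, the improvement can keep the support (Berger, 1976a). Sclove, Morris and Radhakrishnan (1972) dominated preliminary-test estimators by shrinkage, and Brown (1975) studied improvement of the unbiased estimator under several losses at once. More recent work includes asymptotic risk comparisons for post-selection shrinkage (Gao, Ahmed and Feng, 2017) and prediction improvements from ridge refits of the Lasso (Liu, 2026). These results do not tell us whether a possibly biased submodel fit can be improved on its own support under estimation loss, or under both losses together.

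We show that the classical count fails for these two questions. For the oracle estimator, we find the exact critical dimension for refits when the design has full rank, and we prove that in high dimensions even large models admit no improving refit. For thresholded regression, we bound the gain of every refit that is nowhere worse under estimation loss, and of every estimator that is nowhere worse under both losses.

The oracle problem is a vector version of a boundary case in the theory of admissible linear estimators (Cohen, 1965; Rao, 1976). That nuisance parameters can shift a critical dimension was observed for non-Gaussian location families by Berger (1976b); see also Brown (1979). Our impossibility proofs combine the method of Blyth (1951) with moment-matching priors, a device familiar from functional estimation (Lepski, Nemirovski and Spokoiny, 1999). The new ingredient is a prior in which tiny omitted coefficients cancel the shrinkage induced by the prior on the large ones.

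Section 2 sets up the problem and Section 3 states the results. Section 4 gives an explicit refit and an example. The proofs are in the appendices.

## 2. Thresholded regression and refitting

Consider the model
$$
y=X\beta+\sigma\xi,\qquad \xi\sim N(0,I_n),
$$
where $X$ is a fixed $n\times p$ matrix whose columns have Euclidean norm $n^{1/2}$. We take $\sigma$ as known, which only strengthens the negative results.

The robust spark $M$ with bound $c>0$ is the least number of columns of $n^{-1/2}X$ forming a submatrix with a singular value below $c$, with $M=\infty$ if there is no such submatrix. Let $m\le p$ be the largest integer below $M/2$, and let $\mathbb S=\{\beta:\|\beta\|_0\le m\}$. Then
$$
\|Xv\|\ge cn^{1/2}\|v\|\quad\text{whenever }\|v\|_0\le 2m, \tag{1}
$$
so the model is identifiable on $\mathbb S$.

Thresholded regression is a measurable choice of
$$
\widehat\beta\in\arg\min_{\beta\in\mathbb S}\ \{\|y-X\beta\|^2+n\lambda^2\|\beta\|_0\}. \tag{2}
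$$
This estimator also solves the problem with the hard-thresholding penalty $\{\lambda^2-(\lambda-|t|)_+^2\}/2$ in place of $\lambda^2 1_{\{t\ne0\}}/2$. Indeed, the hard-thresholding objective is linear in each coordinate on $[0,\lambda]$ and on $[-\lambda,0]$. It therefore has a minimizer at which the two penalties agree, and it never exceeds the $L_0$ objective.

Fix a set $S$ of $s\ge1$ linearly independent columns. The oracle estimator $\widehat\beta^o$ is the least-squares estimator supported on $S$. The estimation and prediction risks of an estimator $\widetilde\beta$ are
$$
R_\ell(\widetilde\beta,\beta)=E_\beta(\widetilde\beta-\beta)^\top Q_\ell(\widetilde\beta-\beta),\qquad Q_E=I_p,\quad Q_P=n^{-1}X^\top X .
$$

**Definition 1.** Take $\widehat\beta$ or $\widehat\beta^o$ as the baseline. The *gain* $G_\ell(\beta)$ of $\widetilde\beta$ is the risk of the baseline minus that of $\widetilde\beta$. The estimator is *safe* for loss $\ell$ on a set $\Theta$ if $G_\ell\ge0$ on $\Theta$. It is a *refit* if its support is contained in that of the baseline.

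Ridge refits with any data-dependent ridge parameter are refits in this sense, as are James–Stein rules applied to the selected coefficients.

As a benchmark, put $\Gamma=X_S^\top X_S$ and suppose that $\operatorname{supp}(\beta)=S$. Expanding the risk of the ridge refit of $\widehat\beta^o$ shows that its best estimation gain is
$$
\{1+o(1)\}\,\sigma^4(\operatorname{tr}\Gamma^{-2})^2/(\beta_S^\top\Gamma^{-2}\beta_S),\qquad \sigma\to0. \tag{3}
$$
This is the shrinkage effect of Zheng, Fan and Lv (2014).

## 3. Uniform shrinkage effects

### 3.1. Technical conditions

Let $P_S$ be the orthogonal projection onto the span of $X_S$, and define
$$
k=\operatorname{rank}\{(I-P_S)X_{S^c}X_{S^c}^\top X_S\}.
$$
If $X$ has full column rank, then $k=\operatorname{rank}(X_{S^c}^\top X_S)$. This is the number of directions in which omitted covariates can bias the oracle estimate of $\beta_S$. The following conditions are assumed only where stated.

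**Condition 1.** $k=s$.

**Condition 2.** Every column of $X_S$ lies in the span of the columns of $X_{S^c}$.

Condition 1 holds for almost every design with $\min(n,p)\ge2s$. Condition 2 holds whenever $X_{S^c}$ has rank $n$, and hence for almost every design with $p\ge n+s$.

Weak omitted signals are described by the sets
$$
\Theta(l,\delta)=\{\beta:\|\beta_{S^c}\|_0\le l,\ \|\beta_{S^c}\|\le\delta\}.
$$
We identify estimators that agree almost everywhere.

### 3.2. The critical dimension for the oracle estimator

In this subsection the baseline is $\widehat\beta^o$, and all statements are exact in finite samples.

**Theorem 1.**

(a) *(No improvement). Suppose that $s-k/2\le2$, and let $\delta>0$. Then $\widehat\beta^o$ is the only refit that is safe for estimation on $\Theta(1,\delta)$. It is also the only estimator of any kind that is safe for both losses on $\Theta(1,\delta)$.*

(b) *(Improvement). If $X$ has full column rank and $s-k/2>2$, then some refit satisfies $G_E(\beta)>0$ for every $\beta\in\mathbb R^p$.*

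A direction exposed to bias therefore counts as half a dimension. When $k=0$ we recover Stein's threshold $s\ge3$, and when $k=s$ the threshold is $s\ge5$. Only the rank of the correlations enters, not their size. The possibility of a single, arbitrarily small omitted coefficient is enough to change the answer.

The factor one-half has a simple informal explanation. Shrinking by an amount $u$ in an exposed direction changes the risk by a term linear in the omitted coefficient, and this term can have either sign. It can be offset by subtracting a multiple $t$ of an estimate of the bias. The worst-case cost is then of order $\min_t(t^2+u^2/t)\asymp u^{4/3}$, instead of the usual $u^2$.

Under Condition 2 the bias has no linear unbiased estimator, and the loss of dimension is much more severe.

**Theorem 2.** *Assume Condition 2 and $3\le s\le(2m+4)/5$; the upper bound holds in particular if $s\le M/5$. Then, for every $\delta>0$, the only refit that is safe for estimation on $\Theta(m-s,\delta)$ is $\widehat\beta^o$ itself.*

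Thus every nontrivial refit has strictly larger estimation risk than the oracle estimator at some sparse vector whose omitted coefficients are arbitrarily small. This is not a failure of identifiability, since $\Theta(m-s,\delta)\subset\mathbb S$ and (1) holds. At $\delta=0$, by contrast, an improving refit exists for every $s\ge3$. We do not claim that the constant $1/5$ is optimal.

### 3.3. The gain available to thresholded regression

The baseline is now $\widehat\beta$. Let $\mathcal B$ be a compact set of vectors with support exactly $S$. The constants $C,\lambda_0,\sigma_0$ below depend only on $X$, $c$ and $\mathcal B$. Put
$$
\mathcal E_j=\sigma^{2j+4}\{\log(1/\sigma)\}^{2j+2}+\sigma^2\exp\{-\lambda^2/(C\sigma^2)\}.
$$
Since an estimator can be superefficient at a single point, we integrate the gain over $\mathcal B$.

**Theorem 3.** *The following hold for all $0<\lambda\le\lambda_0$ and $0<\sigma\le\sigma_0$.*

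(a) *(Both losses). Assume Condition 1 and $s<m$. Every estimator that is safe for both losses on $\mathbb S$ satisfies $\int_{\mathcal B}(G_E+G_P)\,d\beta_S\le C\mathcal E_1$.*

(b) *(Refits). Assume Condition 1 and $s<m$. Every refit that is safe for estimation on $\mathbb S$ satisfies $\int_{\mathcal B}G_E\,d\beta_S\le C\mathcal E_1$.*

(c) *(Refits in high dimensions). Assume Condition 2 and $2s\le m$. Every refit that is safe for estimation on $\mathbb S$ satisfies $\int_{\mathcal B}G_E\,d\beta_S\le C\mathcal E_{m-2s+1}$.*

The exponential term accounts for selection errors and is negligible once $\lambda\ge\sigma\log(1/\sigma)$. Up to logarithmic factors, the bounds are then $\sigma^6$ in parts (a) and (b), and at most $\sigma^{M-4s+4}$ in part (c). Hence no safe rule for choosing the ridge parameter retains a fixed fraction of the gain (3). This does not conflict with the comparison of Zheng, Fan and Lv (2014), which is made at one coefficient vector. It shows that their simultaneous advantage cannot be made uniform.

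The next result shows that neither loss alone causes the obstruction.

**Theorem 4.** *There is a refit that is safe for prediction on $\mathbb R^p$, and there is an estimator, in general not sparse, that is safe for estimation on $\mathbb R^p$. Both are constructed from $y,X,m,\lambda,\sigma$ and $c$ alone. If $3\le s\le m$ and $C\sigma\le\lambda\le\lambda_0$, their respective gains are at least $\sigma^4/C$ throughout $\mathcal B$.*

Theorems 3 and 4 concern a fixed design, and we have not tracked the dependence of their constants on $n$ and $p$. The proof of Theorem 3 also applies with baseline $\widehat\beta^o$, and for that baseline inequality (5) below shows that the exponent 6 in part (b) cannot be raised. Whether it is attained with baseline $\widehat\beta$ remains open.

## 4. An explicit refit and an example

The refit in Theorem 1(b) can be written down. Let $\widehat a$ be the oracle estimate of $\beta_S$ minus the full-model least-squares estimate of $\beta_S$, and let $v=\sigma^{-2}\operatorname{tr}\operatorname{cov}(\widehat a)$. Decompose $X_S^\top y/\sigma=x_1+x_2$, where $x_2$ is the orthogonal projection onto the column space of $\Gamma^{-1}X_S^\top X_{S^c}$. Define
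$$
\rho=1+\|x_1\|^2+\|x_2\|^4,\qquad h=\frac{x_1+x_2/2}{\rho},\qquad \psi=\frac14\int_{\|x_2\|^2}^\infty\frac{dt}{1+\|x_1\|^2+t^2}.
$$
The refit is
$$
\widetilde\beta_S=\widehat\beta^o_S-\gamma(\sigma h+\psi\,\widehat a),\qquad \gamma=2/(8+v). \tag{4}
$$
It combines shrinkage with a small bias correction. When $s-k/2>2$, we show that
$$
G_E(\beta)\ge\tfrac12\gamma\sigma^2E_\beta(1/\rho)\qquad\text{for all }\beta\in\mathbb R^p. \tag{5}
$$
For $k=s\ge5$ the right-hand side is of order $\sigma^6$ on $\mathcal B$.

As an example, let $n^{-1}X^\top X=(0.5^{|i-j|})$, the population covariance in the simulations of Zheng, Fan and Lv (2014). Its inverse is tridiagonal, and $k$ equals the rank of the $(S^c,S)$ block of that inverse. This one design exhibits three different thresholds.

| Position of $S$, with $2\le s<p$ | $k$ | A uniformly improving refit exists exactly when |
|---|---|---|
| The first $s$ covariates | $1$ | $s\ge3$ |
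| An interior block | $2$ | $s\ge4$ |
| Indices at least three apart | $s$ | $s\ge5$ |

## Appendix A. Proofs of main results

### A.1. Canonical form and three lemmas

Dividing $y$, $\beta$ and $\lambda$ by $\sigma$, we work with unit noise variance and threshold $\tau=\lambda/\sigma$. Gains on the original scale are $\sigma^2$ times those below. Write $\eta=\beta_{S^c}$ and
$$
A=\Gamma^{-1}X_S^\top X_{S^c},\qquad B=(I-P_S)X_{S^c},\qquad \nu=X_S^\top X\beta .
$$
Then $(\nu,\eta)$ is a reparametrization of $\beta$, and $k=\operatorname{rank}(BA^\top)$. The statistics
$$
x=X_S^\top y\sim N(\nu,\Gamma),\qquad z=(I-P_S)y\sim N(B\eta,I-P_S)
$$
are independent. Listing the coordinates in $S$ first, we have
$$
\widehat\beta^o-\beta=(\Gamma^{-1}(x-\nu),0)+b(\eta),\qquad b(\eta)=(A\eta,-\eta). \tag{6}
$$

For a statistic $g\in\mathbb R^p$, let $\bar g(\nu,\zeta)$ be its mean when $Ex=\nu$ and $Ez=\zeta$. Let $V(\nu,\eta)=E\|g\|^2$ and $V_0(\nu)=V(\nu,0)$. By (6) and differentiation of the Gaussian density, the gain of $\widehat\beta^o-g$ over $\widehat\beta^o$ is
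$$
\Delta_\ell(\nu,\eta)=2\operatorname{div}_\nu\{Q_\ell\bar g(\nu,B\eta)\}_S+2\bar g(\nu,B\eta)^\top Q_\ell b(\eta)-E(g^\top Q_\ell g). \tag{7}
$$

We treat two cases together:

- In the *refit case*, $g$ takes values in $\mathcal V=\mathbb R^S\times\{0\}$, and the set of losses is $\mathcal L=\{E\}$.
- In the *joint case*, $\mathcal V=\mathbb R^p$ and $\mathcal L=\{E,P\}$.

Fix integers $j,l\ge1$. Let $\mathcal W$ be the space of polynomial maps of degree less than $j$ from $\operatorname{col}(B)$ to $\mathcal V$. For each pair $\omega=(\ell,\eta)$ with $\ell\in\mathcal L$ and $\|\eta\|_0\le l$, define
$$
\phi_\omega(W)=W(B\eta)^\top Q_\ell b(\eta),\qquad W\in\mathcal W.
$$
Let $K$ be the common kernel of these functionals, and let $r=\dim K$. We call the problem *rigid* if each of the following implies $W\in K$:

(i) $\phi_\omega(W)\ge0$ for all $\omega$;

(ii) there are scalar polynomials $q_\ell$ on $\operatorname{col}(B)$, of degree less than $j$, with $\phi_\omega(W)=q_\ell(B\eta)$ for all $\omega$.

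**Lemma 1.** *Suppose that the problem is rigid. There exist a finite set $\Omega$ of pairs containing every $(\ell,0)$, an orthogonal projection $\Pi$ on $\mathbb R^s$ of rank at most $r$, and constants $\kappa\in(0,1]$ and $C$, with the following property. For $0<\alpha\le1$ and $\nu_0\in\mathbb R^s$, put*
$$
\pi(\nu)=\exp[-\{1+\kappa^2\|D(\nu-\nu_0)\|^2\}^{1/2}],\qquad D=\alpha^{j+1}\Pi+\alpha(I-\Pi).
$$
*Then there are functions $\pi_\omega$ with $\pi/C\le\pi_\omega\le C\pi$ such that*
$$
\sum_{\omega=(\ell,\eta)\in\Omega}\int\pi_\omega(\nu)\Delta_\ell(\nu,\alpha\eta)\,d\nu+\frac1C\int\pi V_0\le C\alpha^{j+1}\int\pi V_0^{1/2} \tag{8}
$$
*for every $\mathcal V$-valued $g$ with $\sup_\nu V(\nu,\alpha\eta)<\infty$ for all $(\ell,\eta)\in\Omega$.*

**Lemma 2.** *Suppose that the problem is rigid and $s+jr\le2j+2$. If $g$ is $\mathcal V$-valued and $\widehat\beta^o-g$ is safe on $\Theta(l,\delta)$ for all $\ell\in\mathcal L$ and some $\delta>0$, then $g=0$ almost everywhere.*

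**Lemma 3.** *Let $s\le m$ and $C_0=\{1+(m+1)^{1/2}\}/c$. On the event*
$$
\mathcal A_S=\{\|z\|<n^{1/2}\tau,\ \min_i|(\Gamma^{-1}x)_i|\ge C_0\tau\}
$$
*we have $\widehat\beta=\widehat\beta^o$, with support $S$. Moreover, for $\beta\in\mathbb S$, both losses of $\widehat\beta$ are at most $C(\|\xi\|^2+\tau^2)$.*

### A.2. Proof of Theorem 1

**Part 1: No improvement.** Take $j=l=1$. Then $W=(W_1,W_2)$ is constant and $\phi_\omega(W)$ is linear in $\eta$. Replacing $\eta$ by $-\eta$ in (i), and setting $\eta=0$ in (ii), proves rigidity. Explicitly,
$$
\phi_{(E,\eta)}(W)=(A^\top W_1-W_2)^\top\eta,\qquad \phi_{(P,\eta)}(W)=-n^{-1}(BW_2)^\top B\eta .
$$
In the refit case $K=\{(W_1,0):A^\top W_1=0\}$. In the joint case $K=\{(W_1,A^\top W_1):BA^\top W_1=0\}$. In both cases $r\le s-k$. The hypothesis $s-k/2\le2$ gives $s+r\le4$, so Lemma 2 applies.

**Part 2: Improvement.** The statistic $\widehat a=A(B^\top B)^{-1}B^\top z$ is independent of $x$ and has mean $a=A\eta$. Take $g_S=\gamma(h+\psi\widehat a)$, as in (4). Gaussian integration by parts in $x$ (Stein, 1981) gives
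$$
\Delta_E=2\gamma E\{\operatorname{div}h+(h+\nabla\psi)^\top a+\psi\|a\|^2\}-\gamma^2E\{\|h+\psi a\|^2+v\psi^2\}.
$$
The gradient of $\psi$ with respect to $x_2$ is $-x_2/(2\rho)$. Hence $h+\nabla\psi$ is orthogonal to $\operatorname{col}(A)$, and $(h+\nabla\psi)^\top a=0$.

Since $s-k/2>2$ implies $s-k/2\ge5/2$, we have
$$
\operatorname{div}h=\frac{s-k/2}{\rho}-\frac{2(\rho-1)}{\rho^2}\ge\frac1{2\rho}.
$$
Also $\|h\|^2\le1/\rho$, and
$$
0<\psi\le\frac14\int_0^\infty\frac{dt}{\rho+t^2}\le\frac1{2\rho^{1/2}} .
$$
It follows that $\|h+\psi a\|^2\le2/\rho+\psi\|a\|^2$. Therefore
$$
\Delta_E\ge\{\gamma-\gamma^2(2+v/4)\}E(1/\rho)+(2\gamma-\gamma^2)\|a\|^2E\psi\ge\tfrac12\gamma E(1/\rho).
$$
This proves (5) and the theorem. ∎

### A.3. Proof of Theorem 2

Consider the refit case with $l=m-s$ and $j=m-2s+1$. We first show that, under Condition 2 and $m\ge2s$, the problem is rigid with $K=\{0\}$.

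By Condition 2, for each $u\in\mathbb R^s$ there is an $\eta$ with $X_{S^c}\eta=X_Su$, that is, with $A\eta=u$ and $B\eta=0$. Hence $A$ has rank $s$ and
$$
B(\ker A)=\operatorname{col}(B). \tag{9}
$$
Choose $J\subset S^c$ of size $s$ with $A_J$ invertible, and let $J'=S^c\setminus J$. The linear map
$$
\eta(t)=(-A_J^{-1}A_{J'}t,\ t),\qquad t\in\mathbb R^{J'},
$$
parametrizes $\ker A$. If $\|t\|_0\le j-1$, then $\eta(t)+(u,0)$ has at most $s+j-1=l$ nonzero entries for every $u\in\mathbb R^J$.

Suppose that (i) holds. For such $t$, all $u$ and all $\theta>0$,
$$
W\{B\eta(t)+\theta B_Ju\}^\top\theta A_Ju\ge0 .
$$
Divide by $\theta$ and let $\theta\downarrow0$. As $A_Ju$ is arbitrary, we obtain $W\{B\eta(t)\}=0$ whenever $\|t\|_0\le j-1$. A polynomial of degree at most $j-1$ that vanishes on all such $t$ is identically zero, because each of its monomials involves at most $j-1$ variables. By (9), $W=0$. In particular $K=\{0\}$.

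Suppose that (ii) holds. Evaluating at $\eta(t)$ gives $q_E\{B\eta(t)\}=0$ whenever $\|t\|_0\le j-1$. The same argument yields $q_E=0$. Then (i) holds, and so $W=0$.

Finally, $3\le s\le(2m+4)/5$ implies both $m\ge2s$ and $s\le2j+2$. Lemma 2 with $r=0$ completes the proof. ∎

### A.4. Proof of Theorem 3

Use $j=l=1$ in the joint case for part (a) and in the refit case for part (b). For part (c), use the choice in Section A.3. Each of these problems is rigid with $r=0$, so $D=\alpha I$. All parameter values in (8) belong to $\mathbb S$.

**Part 1: Reduction to the oracle estimator.** Let $\widehat S=\operatorname{supp}(\widehat\beta)$ and $g=(\widehat\beta-\widetilde\beta)1_{\{\widehat S=S\}}$. This statistic is $\mathcal V$-valued. Safety and Lemma 3 give $V\le4R_E(\widehat\beta,\beta)\le C(1+\tau^2)$ on $\mathbb S$. Since $\widehat\beta=\widehat\beta^o$ when $\widehat S=S$, for $\ell\in\mathcal L$ we have
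$$
0\le G_\ell\le\Delta_\ell+e,\qquad e=C\,E\{(\|\xi\|^2+\tau^2)1_{\{\widehat S\ne S\}}\}.
$$
In (8), absorb the right-hand side into the term $\int\pi V_0$ by completing the square. Then discard the nonnegative gains with $\eta\ne0$. This yields
$$
\sum_{\ell\in\mathcal L}\int\pi(\nu)G_\ell(\nu,0)\,d\nu\le C\alpha^{2j+2}\int\pi+C\sum_{\Omega}\int\pi(\nu)e(\nu,\alpha\eta)\,d\nu . \tag{10}
$$

**Part 2: Selection errors.** Let $b_0$ be the smallest absolute value of a nonzero coefficient in $\mathcal B$. Set
$$
\lambda_0=b_0/(4C_0),\qquad a_0=b_0/(2\|\Gamma^{-1}\|),\qquad \mathcal N=\{\Gamma\beta_S/\sigma:\beta\in\mathcal B\},
$$
and take $\nu_0\in\mathcal N$.

If $\|\nu-\nu_0\|\le a_0/\sigma$, then $\min_i|(\Gamma^{-1}\nu)_i|\ge2C_0\tau$. As $\|\alpha B\eta\|\le C$ on $\Omega$, the event $\mathcal A_S$ can then fail only if $\|\xi\|\ge\tau/C-C$. Hence $e\le C\exp(-\tau^2/C)$ on this ball.

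Outside the ball, $e\le C(1+\tau^2)\le C\sigma^{-2}$. The fraction of the mass of $\pi$ lying there is at most $C\exp\{-\kappa\alpha a_0/(2\sigma)\}$.

Choose $\alpha=T\sigma\log(1/\sigma)$, with $T\ge1$ and $\kappa a_0T/2\ge2j+4$. Choose $\sigma_0$ so that $\sigma\le\alpha\le1$. The right-hand side of (10) is then at most
$$
C\{\alpha^{2j+2}+\exp(-\tau^2/C)\}\,\alpha^{-s}.
$$

**Part 3: Integration over $\mathcal B$.** We have $\pi\ge\exp(-2)$ on the ball of radius $1/\alpha$ about $\nu_0$. The set $\mathcal N$ is covered by at most $C(\alpha/\sigma)^s$ such balls with centres in $\mathcal N$. Summing over them gives
$$
\sum_{\ell\in\mathcal L}\int_{\mathcal N}G_\ell(\nu,0)\,d\nu\le C\sigma^{-s}\{\alpha^{2j+2}+\exp(-\tau^2/C)\}.
$$
Changing variables to $\beta_S$ and restoring the factor $\sigma^2$ proves the theorem. ∎

### A.5. Proof of Theorem 4

Let $S$ now range over all sets with $3\le|S|\le m$. By Lemma 3 the events $\mathcal A_S$ are disjoint. Put
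$$
f=\gamma'\,1_{\mathcal A_S}\,x/(1+\|x\|^2).
$$
On $\mathcal A_S$, subtract from $\widehat\beta$ the vector $g=(n\Gamma^{-1}f,0)$ for prediction, or $g=(f,A^\top f)$ for estimation. Elsewhere leave $\widehat\beta$ unchanged. For the relevant loss, (6) gives
$$
g^\top Q_\ell(\widehat\beta^o-\beta)=f^\top\Gamma^{-1}(x-\nu),\qquad g^\top Q_\ell g\le C_1\|f\|^2,
$$
with one constant $C_1$ for all $S$. Take $\gamma'=1/C_1$.

The restriction on $x$ in $\mathcal A_S$ meets almost every ray from the origin in a half-line. Integrate by parts along each ray in polar coordinates. The boundary term is nonnegative, and
$$
\frac{d}{dt}\frac{t^{|S|}}{1+t^2}\ge\frac{(|S|-2)\,t^{|S|-1}}{1+t^2}.
$$
Since $x$ and $z$ are independent, it follows that
$$
E\{f^\top\Gamma^{-1}(x-\nu)\}\ge\gamma'(|S|-2)E\{1_{\mathcal A_S}/(1+\|x\|^2)\}.
$$
Each $S$ therefore contributes at least $\gamma'E\{1_{\mathcal A_S}/(1+\|x\|^2)\}$ to the gain, at every $\beta$. This proves safety.

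Now let $\beta\in\mathcal B$ and $C\sigma\le\lambda\le\lambda_0$, and consider the true support. With probability at least $1/2$, the event $\mathcal A_S$ occurs and $1+\|x\|^2\le C\sigma^{-2}$. The gain on the original scale is thus at least $\sigma^4/C$. ∎

## Appendix B. Proofs of lemmas

### B.1. Proof of Lemma 1

**Part 1: Moment matching.** Consider the functionals
$$
(W,(q_\ell))\mapsto\phi_\omega(W)-q_\ell(B\eta)
$$
on a finite-dimensional space. Choose a finite set $\Omega_1$, containing every $(\ell,0)$, whose functionals span all of them. By (ii), $W\in K$ on their common kernel. So for each linear functional $\Lambda$ on $\mathcal W$ that vanishes on $K$, there are numbers $c_\omega$, $\omega\in\Omega_1$, with
$$
\sum_\omega c_\omega\phi_\omega=\Lambda,\qquad \sum_\eta c_{(\ell,\eta)}\,q(B\eta)=0. \tag{11}
$$
The second identity holds for each $\ell$ and each polynomial $q$ of degree less than $j$.

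By (i) and separation, the convex cone generated by all the $\phi_\omega$ is dense in the annihilator of $K$. A dense convex subset of a finite-dimensional space is the whole space, so this cone contains $-\sum_{\Omega_1}\phi_\omega$. Hence there are a finite set $\Omega\supset\Omega_1$ and weights $w_\omega>0$ with
$$
\sum_\Omega w_\omega\phi_\omega=0. \tag{12}
$$

Define $F(W)=\sum_\Omega w_\omega\{Q_\ell W(B\eta)\}_S$, and let $\Pi$ be the orthogonal projection onto $F(K)$. The map $(I-\Pi)F$ vanishes on $K$. Applying (11) to each of its coordinates gives vectors $c_\omega\in\mathbb R^s$, zero outside $\Omega_1$, that satisfy (11) with $\Lambda=(I-\Pi)F$.

**Part 2: The priors.** Set
$$
\pi_\omega=w_\omega\pi+\alpha^{-1}c_\omega^\top\nabla\pi .
$$
Direct differentiation gives
$$
\|\nabla\pi\|\le\kappa\alpha\pi,\qquad \|\Pi\nabla\pi\|\le\kappa\alpha^{j+1}\pi,\qquad \|\nabla^2\pi\|\le2\kappa^2\alpha^2\pi .
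$$
Choose $\kappa$ so that $\kappa\|c_\omega\|\le w_\omega/2$ for all $\omega$. Then $\pi/C\le\pi_\omega\le C\pi$ and $\|\nabla\pi_\omega\|\le C\alpha\pi$.

Since $V$ is bounded in $\nu$, so are $\bar g$ and its first derivatives in $\nu$. We may therefore integrate (7) by parts. The terms linear in $g$ contribute $2\int I_\nu\{\bar g(\nu,\alpha\,\cdot)\}\,d\nu$ to the sum in (8), where
$$
I_\nu(W)=\sum_\Omega\left[-\nabla\pi_\omega^\top\{Q_\ell W(B\eta)\}_S+\alpha\pi_\omega W(B\eta)^\top Q_\ell b(\eta)\right].
$$

Let $W\in\mathcal W$. The terms containing $\nabla^2\pi$ vanish by the second identity in (11), and those proportional to $\pi$ vanish by (12). What remains is
$$
I_\nu(W)=-\nabla\pi^\top F(W)+\nabla\pi^\top(I-\Pi)F(W)=-(\Pi\nabla\pi)^\top F(W). \tag{13}
$$

**Part 3: The remainder.** The likelihood ratio of $Ez=\zeta$ against $Ez=0$ is $\exp(\zeta^\top z-\|\zeta\|^2/2)$. The terms of its Hermite expansion are orthogonal. The $i$th term is a homogeneous polynomial of degree $i$ in $\zeta$, with second moment $\|\zeta\|^{2i}/i!$.

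Let $W_\nu\in\mathcal W$ be obtained from $\bar g(\nu,\alpha\,\cdot)$ by keeping the terms with $i<j$. For $(\ell,\eta)\in\Omega$, the Cauchy–Schwarz inequality gives
$$
\|W_\nu(B\eta)\|\le CV_0^{1/2},\qquad \|\bar g(\nu,\alpha B\eta)-W_\nu(B\eta)\|\le C\alpha^jV_0^{1/2}.
$$
By (13), $|I_\nu(W_\nu)|\le C\alpha^{j+1}\pi V_0^{1/2}$. All coefficients of $I_\nu$ are at most $C\alpha\pi$ in size, so the remainder obeys the same bound.

Finally, the quadratic terms in (7) are nonpositive, and the one with $\omega=(E,0)$ contributes at most $-C^{-1}\int\pi V_0$. This proves (8). ∎

### B.2. Proof of Lemma 2

Safety gives $V\le4\{\operatorname{tr}\Gamma^{-1}+\|b(\eta)\|^2\}$ on $\Theta(l,\delta)$. For small $\alpha$, all parameter values in (8) lie in this set. With $\nu_0=0$ we obtain
$$
\int\pi V_0\le C\alpha^{j+1}\int\pi V_0^{1/2}. \tag{14}
$$
Moreover,
$$
\int\pi=C/\det D\le C\alpha^{-s-jr}\le C\alpha^{-2j-2}.
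$$
The Cauchy–Schwarz inequality in (14) then gives $\int\pi V_0\le C$. As $\alpha\downarrow0$, $\pi$ increases to $\exp(-1)$, so $\int V_0<\infty$.

Now split the right-hand side of (14) at $\|\nu\|=R$. The inner part tends to zero with $\alpha$. Applying the Cauchy–Schwarz inequality to the outer part yields
$$
\int V_0\le C\Big(\int_{\|\nu\|>R}V_0\Big)^{1/2}.
$$
Letting $R\to\infty$ shows that $V_0=0$ almost everywhere. The Gaussian density is positive, so $g=0$ almost everywhere. ∎

### B.3. Proof of Lemma 3

On $\mathcal A_S$, the objective (2) at $\widehat\beta^o$ equals $\|z\|^2+n\tau^2s$, which is less than $n\tau^2(s+1)$. This rules out every vector with more than $s$ nonzero entries.

A vector $\beta'$ with at most $s$ nonzero entries and support different from $S$ omits an index of $S$. By (1),
$$
\|y-X\beta'\|\ge cn^{1/2}C_0\tau-\|z\|>n^{1/2}\tau(s+1)^{1/2},
$$
so it is ruled out as well. Hence $\widehat\beta$ has support $S$ and equals $\widehat\beta^o$.

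For $\beta\in\mathbb S$, comparing the objective at $\widehat\beta$ and at $\beta$ gives $\|X(\widehat\beta-\beta)\|\le2\|\xi\|+(nm)^{1/2}\tau$. Together with (1), this bounds both losses. ∎
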